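# Optimal system-size scaling of Heisenberg-limited Hamiltonian learning with static single-qubit fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brahmachari, Zhu, Marvian and Tong showed that static single-qubit fields of precision-independent strength suffice to learn a Hamiltonian on $O(1)$ qubits at the Heisenberg limit. We determine how the cost grows with the number of qubits $n$. Any Hamiltonian with $M$ few-body terms can be learned to $\ell^2$-error $\epsilon$ in total evolution time $O(\sqrt n\,M/\epsilon)$. The protocol is non-adaptive, uses product inputs and single-qubit measurements, tolerates state preparation and measurement (SPAM) error, and has polynomial field strength and classical cost. For the class of all $k$-local Hamiltonians we prove that this time is optimal up to logarithms. For generic Hamiltonians at high precision, stronger fields reduce the time to $O(M/\epsilon)$, which we prove optimal up to a constant. In particular, time $\mathrm{polylog}(n)/\epsilon$ is impossible for such protocols, even on a chain.

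---

Calibrating a quantum device requires estimating its Hamiltonian from its dynamics. Error $\epsilon$ costs a total evolution time of order at least $1/\epsilon$, the Heisenberg limit. For interacting systems this limit was first reached with fast pulses [1] or multi-qubit control [2,3]. Brahmachari, Zhu, Marvian and Tong [4] reached it with static single-qubit fields whose strength does not depend on $\epsilon$. Their Theorem 1 assumes $n=O(1)$, and their protocol measures $n6^n$ energy gaps. They asked whether local Hamiltonians can be learned in this way at $\mathrm{poly}(n)$ or $\mathrm{polylog}(n)$ cost.

Two later works come closest to an answer. Shin, Lee, Marvian and Tong [5] learn Hamiltonians on a $d$-dimensional lattice to $\ell^\infty$-error $\epsilon$ in time $O(\log^d(1/\epsilon)\log^2 n/\epsilon)$. Their static fields are independent of $n$ but grow polylogarithmically in $1/\epsilon$. Shin and Tong [6] learn $M$ few-body terms to $\ell^2$-error $\epsilon$ in time $\tilde O(\sqrt n\,M/\epsilon)$, with single-qubit gates applied throughout the evolution.

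In this Letter we find the optimal cost in the setting of Ref. [4]. A *model* is a known set of $M$ Pauli strings of weight at most $k$ on $n$ qubits, with unknown coefficients $\lambda\in[-1,1]^M$. Implicit constants depend only on $k$ unless stated otherwise. A *product protocol* is a non-adaptive protocol that uses product inputs, static single-qubit fields and single-qubit projective measurements.

**Theorem 1.** *For every model there is a product protocol that learns every $\lambda$ to $\ell^2$-error $\epsilon$ with probability at least $1-\delta$, with the following properties.*

1. *The total evolution time is $O(\sqrt n\,M\epsilon^{-1}\log(1/\delta))$.*
2. *There are $O(M\log^2(2M/\epsilon)\log(1/\delta))$ experiments.*
3. *The fields point along $\pm\hat x,\pm\hat y,\pm\hat z$ and have strength $O(\sqrt n\,M^{3/2})$, independent of $\epsilon$ and $\delta$.*
4. *A constant SPAM error per experiment is tolerated.*
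5. *The classical computation takes $\mathrm{poly}(M,1/\epsilon,\log(1/\delta))$ arithmetic operations and needs no initial guess.*

*If GHZ inputs are allowed, the time improves to $O(M\epsilon^{-1}\log(1/\delta))$, with field strength $O(nM^{3/2})$.*

For most Hamiltonians the factor $\sqrt n$ can be removed without entangled inputs. Call a model *connected* if $n\ge2$ and it contains all one- and two-qubit Pauli strings on the vertices and edges of some connected graph on the $n$ qubits. General nearest-neighbor lattice models are examples.

**Theorem 2.** *For every connected model there is a product protocol with total evolution time $O(M\epsilon^{-1}\log(1/\delta))$ and the following guarantee. For every $\lambda$ outside the zero set of a fixed nonzero polynomial there is $\epsilon_0(\lambda)>0$ such that, for all $\epsilon\le\epsilon_0(\lambda)$, the $\ell^2$-error is at most $\epsilon$ with probability at least $1-\delta$. Properties 2–4 of Theorem 1 hold, with field strength $2^{O(n)}$.*

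Our last result shows that the time in each theorem is optimal.

**Theorem 3.**

*(a) Fix $k\ge2$, let $n$ be large, and let $\epsilon\le n^{-C_k}$ for a suitable constant $C_k$. Suppose a product protocol, with fields of any strength, learns every $k$-local Hamiltonian to $\ell^2$-error $\epsilon$ with probability at least $2/3$. Then its total evolution time is*
$$T=\Omega\!\left(\frac{n^{k+1/2}}{\epsilon\,\log^{k+3}n}\right).$$

*(b) Fix a connected model and a set $\mathcal S\subseteq[-1,1]^M$ of positive volume. Consider non-adaptive protocols, one for each $\epsilon$, with arbitrary inputs and measurements and with static single-qubit fields of strength at most $\epsilon^{-o(1)}$. Suppose each $\lambda\in\mathcal S$ is learned to $\ell^2$-error $\epsilon$ with probability at least $2/3$ once $\epsilon$ is small enough. Then $T\ge M/(40\epsilon)$ for all small $\epsilon$.*

The optimal time of non-adaptive learning with precision-independent static fields is therefore as follows.

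| Hamiltonians | Inputs | Optimal $T$ |
|---|---|---|
| All $k$-local, worst case | product | $n^{k+1/2}/\epsilon$, up to $\log^{k+3}n$ |
| Connected model, generic, $\epsilon\to0$ | product | $\Theta(M/\epsilon)$ |
| Connected model, worst case, $\epsilon\to0$ | entangled | $\Theta(M/\epsilon)$ |

This answers the question of Ref. [4]: polynomial cost is achievable and polylogarithmic cost is not. On a lattice, part (b) gives $T=\Omega(\sqrt n/\epsilon)$ for $\ell^\infty$-error $\epsilon$. The factor $\log^d(1/\epsilon)$ in Ref. [5] therefore cannot be replaced by $\mathrm{polylog}(n)$. The closest earlier lower bounds are $\Omega(n^{k-1/2}/\epsilon)$ for $k$-local Hamiltonians under arbitrary control [6] and $\Omega(4^n/\epsilon)$ for non-adaptive ancilla-free learning of unstructured Hamiltonians [7].

Both parts of Theorem 3 bound the information gained in one experiment. In (a) we hide a random set of "center" qubits and couple them weakly to all the others. An experiment that probes many qubits probes many non-centers, and their outcomes dephase the centers. An experiment that probes few qubits is sensitive to only about a $1/n$ fraction of the terms. In (b) the phases accumulated over a time $1/\epsilon$ cannot be predicted when the experiment is designed. Any fixed measurement then yields only $O(1)$ bits, whereas $\Omega(M)$ bits are needed.

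*The setup.* The unknown Hamiltonian is
$$H(\lambda)=\sum_{a=1}^M\lambda_aP_a,\qquad \lambda\in\Lambda=[-1,1]^M,$$
where the $P_a$ are distinct non-identity Pauli strings. An experiment prepares a state, evolves it under $H(\lambda)+F$ for a time $t$, and measures it. The control is $F=\sum_j\vec f_j\cdot\vec\sigma_j$, and its strength is $\max_j\|\vec f_j\|$.

*Phase estimation experiment.* As in Ref. [4], a strong field isolates two nearly unentangled eigenstates, and robust frequency estimation gives their energy gap. To leading order this gap is a linear function of $\lambda$. Random energy differences of this kind appear in Refs. [5,6,8], and the use of GHZ inputs for them is from Ref. [8].

*Learning protocol.* For Theorem 1 we show that $O(M)$ field settings determine $\lambda$ stably. For Theorem 2 we run that protocol to error $\sqrt n\,\epsilon$ and then refine the estimate. In the refinement every qubit starts in superposition and every qubit is measured. The unknown interactions randomize the relative phases of the eigenstates, so each shot becomes sensitive to all the coefficients. Related random-phase statistics have been used for benchmarking [9] and for sensing [10].

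*Error and time analysis.* Theorem 1 needs each of the $O(M)$ gaps to precision of order $\epsilon/\sqrt n$. In the refinement, $O(M)$ shots of duration $O(1/R)$ reduce the error from $R$ to $R/2$. The Supplemental Material contains all proofs.

*Discussions.* Our fields grow with $n$, so on large lattices at moderate precision the protocol of Ref. [5] is cheaper. Theorem 2 concerns evolution time only. Its fields are exponentially strong, we give no efficient post-processing for it, and its threshold depends on $\lambda$. Theorem 3(a) shows that this threshold cannot in general be made uniform. It remains open whether Theorem 2 holds with polynomial resources, and how much adaptivity can save.

---

# Supplemental Material

## Notations

We write $D=2^n$. The support of $P_a$ is $S_a$, and $|a|=|S_a|$. Norms are Euclidean for vectors and operator norms for matrices. Thus $\|H(v)\|\le\sqrt M\|v\|$, and $\|H(\mu)\|\le M$ for $\mu\in\Lambda$. Total variation distance is $\mathrm{TV}$, and information is measured in nats.

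Given axes $\beta\in\{1,2,3\}^n$, we relabel the Pauli operators of each qubit by a Clifford rotation so that $\sigma_j^{\beta_j}=Z_j$. The joint eigenstates of the $Z_j$ are $|x\rangle$ with $x\in\{0,1\}^n$, and $z_j=(-1)^{x_j}$.

## I. Problem setup

We assume that every qubit lies in some $S_a$, so $n\le kM$, and that $\epsilon<1$ and $\delta<1/2$. A non-adaptive protocol chooses all its experiments, including the measurement bases, before it sees any outcome. The choice may be random, and $T$ is an upper bound on the sum of the evolution times. Measurements have finitely many outcomes.

*SPAM error $\eta_0$* means that the outcome distribution of each experiment is changed by at most $\eta_0$ in total variation. The change depends only on the experiment, and different runs are independent.

The upper bounds use five known results.

**(F1) Eigenvector perturbation** [4, Lemma S4]. Suppose a simple eigenvalue of a Hermitian matrix is at distance at least $\Delta$ from the rest of the spectrum. A Hermitian perturbation $V$ with $\|V\|\le\Delta/3$ keeps it simple and moves its unit eigenvector by at most $3\|V\|/\Delta$, up to a phase.

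**(F2) Robust frequency estimation** [11, Theorem 4.1; 4, Theorem S1]. Let $|\theta|\le\Phi$. Suppose one can draw independent estimates of $\cos\theta t$ and $\sin\theta t$, each with error below $1/\sqrt8$ with probability at least $2/3$. Then $O(\log^2(\Phi/\eta))$ non-adaptive draws, with times summing to $O(1/\eta)$, give $\hat\theta$ with $\mathbb E(\hat\theta-\theta)^2\le\eta^2$.

**(F3) Hypercontractivity** [12]. Let $g$ be a sum of real functions, each depending on at most $k$ of a family of independent variables. If each variable is uniform on at most $m$ values, then $\mathbb Eg^4\le(9m)^k(\mathbb Eg^2)^2$.

**(F4) Lower tail of sample covariances** [13, Theorem 3.1]. Let the random vector $r\in\mathbb R^p$ satisfy $\mathbb E(r\cdot v)^4\le L(\mathbb E(r\cdot v)^2)^2$ for all $v$, with $L>1$. Take $N\ge196L(p+3)$ independent copies. With probability at least $1/2$, we have $N^{-1}\sum_i(r_i\cdot v)^2\ge\frac12\mathbb E(r\cdot v)^2$ for all $v$.

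**(F5) Minimum-distance estimation** [14]. Given distributions $\mathsf P_1,\dots,\mathsf P_L$ and $O(\xi^{-2}\log(2L/\delta))$ independent samples from any $\mathsf P$, one can select $i$ such that $\mathrm{TV}(\mathsf P_i,\mathsf P)\le3\min_j\mathrm{TV}(\mathsf P_j,\mathsf P)+\xi$ with probability at least $1-\delta$.

## II. The phase estimation experiment

A *setting* is a triple $(\beta,x,B)$ with $B\subseteq\{1,\dots,n\}$. Let $x'$ be $x$ with the bits in $B$ flipped. For $B\ne\emptyset$ and $\Delta\ge200M$, apply
$$F=-\frac\Delta2\Big(\sum_{j\in B}z_jZ_j+(|B|+1)\sum_{j\notin B}z_jZ_j\Big).$$
For $|B|=1$ this is the field of Ref. [4].

The ground state of $F$ is $|x\rangle$. A flip inside $B$ costs $\Delta$, and a flip outside costs $(|B|+1)\Delta$. Hence $|x\rangle$ and $|x'\rangle$ have simple eigenvalues, each at distance at least $\Delta$ from the rest of the spectrum.

For $\mu\in\Lambda$, let $E_x(\mu)$ and $E_{x'}(\mu)$ be the corresponding eigenvalues of $H(\mu)+F$. Define
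$$G(\mu)=E_{x'}(\mu)-E_x(\mu)-\Delta|B|,\qquad r_a=\langle x'|P_a|x'\rangle-\langle x|P_a|x\rangle,$$
and let $G_2(\mu)=G(\mu)-r\cdot\mu$. For $B=\emptyset$ these quantities are zero and no experiment is run.

**Lemma S1.** *The function $G_2$ has Lipschitz constant at most $12M^{3/2}/\Delta$ on $\Lambda$. With SPAM error at most $1/25$, one can estimate $G(\lambda)$ to mean squared error $\eta^2$ in time $O(1/\eta)$, using $O(\log^2(n\Delta/\eta))$ non-adaptive experiments.*

*Proof.* By (F1), the two eigenvectors are within $3M/\Delta$ of $|x\rangle$ and $|x'\rangle$. The Hellmann–Feynman formula then gives $|v\cdot\nabla G_2|\le4(3M/\Delta)\|H(v)\|$, which proves the first claim.

Prepare $(|x\rangle+|x'\rangle)/\sqrt2$. This is a product state if $|B|=1$, and a GHZ state on $B$ otherwise. At every time $t$, the evolved state is within $6\sqrt2M/\Delta$ of
$$(e^{-iE_xt}|x\rangle+e^{-iE_{x'}t}|x'\rangle)/\sqrt2 .$$
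In the latter state $\prod_{j\in B}X_j$ has expectation $\cos((E_{x'}-E_x)t)$. Replacing one factor $X_j$ by $\pm Y_j$ gives the sine. Both observables can be measured qubit by qubit.

The bias is at most $17M/\Delta+2/25<1/\sqrt{32}$. By Chebyshev's inequality, the mean of 96 shots is within $1/\sqrt{32}$ of its expectation with probability at least $2/3$. Now apply (F2) with $\Phi=n\Delta+2M$. ∎

## III. Recovering the coefficients

### A. The Jacobian matrix

**Lemma S2.** *Let $\beta$ and $x$ be uniform. Let $B$ be either fixed or an independent uniformly random subset. Then*
$$\mathbb E(r\cdot v)^2=4\sum_a3^{-|a|}\Pr\big[|B\cap S_a|\text{ odd}\big]v_a^2,\qquad \mathbb E(r\cdot v)^4\le108^k\big(\mathbb E(r\cdot v)^2\big)^2 .$$

*Proof.* If $|B\cap S_a|$ is odd and $P_a$ agrees with $\beta$ on $S_a$, then $r_a=-2\prod_{j\in S_a}z_j$. Otherwise $r_a=0$. Terms with different supports are orthogonal on averaging over $x$. Distinct terms with the same support never agree with the same $\beta$. This gives the identity. The inequality is (F3) for the variables $(\beta_j,x_j,\mathbf 1_{j\in B})$, with $m\le12$. ∎

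We arrange the settings in $q$ groups.

- For product inputs, $q=n$. Group $j$ has $B=\{j\}$ and $O(M_j)$ random settings, where $M_j$ counts the terms acting on qubit $j$. Its vectors $r$ are supported on these $M_j$ coordinates.
- For GHZ inputs, $q=1$. The group has $O(M)$ random settings with uniform $B$.

Since $\sum_jM_j\le kM$, there are $O(M)$ settings in both cases. For a vector $g$ indexed by settings, let $\|g\|_*^2$ be the sum over groups of the mean of $g_i^2$ within the group.

Let $J$ be the matrix with rows $r$. We resample each group until the conclusion of (F4) holds, which can be checked classically before any experiment. Lemma S2 then gives
$$\|Jv\|_*^2\ge3^{-k}\|v\|^2\quad\text{for all }v .$$
So the least-squares left inverse $J^+$ for this norm satisfies $\|J^+g\|\le3^{k/2}\|g\|_*$.

### B. The least-squares problem

*Proof of Theorem 1.* Set
$$\Delta=200\cdot3^{k/2}\sqrt q\,M^{3/2},\qquad \eta=\frac{\epsilon}{36\cdot3^{k/2}\sqrt q}.$$
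The field strength is at most $\Delta$ for product inputs and at most $n\Delta$ for GHZ inputs.

Collect the values of $G$ and $G_2$ into vectors $\mathbf G$ and $\mathbf G_2$. Lemma S1 gives an estimate $\hat{\mathbf G}$ in total time $O(M\sqrt q/\epsilon)$. By Markov's inequality, $\|\hat{\mathbf G}-\mathbf G(\lambda)\|_*\le2\sqrt q\,\eta$ with probability at least $3/4$.

Start from $\mu_0=0$ and iterate
$$\mu_{s+1}=\mathrm{Proj}_\Lambda\,J^+\big(\hat{\mathbf G}-\mathbf G_2(\mu_s)\big),$$
computing each entry of $\mathbf G_2$ to accuracy $\eta$. We have $\lambda=J^+(\mathbf G(\lambda)-\mathbf G_2(\lambda))$, and the projection is non-expansive. The map $J^+\mathbf G_2$ has Lipschitz constant at most $3^{k/2}\sqrt q\cdot12M^{3/2}/\Delta<1/2$. Therefore
$$\|\mu_{s+1}-\lambda\|\le\tfrac12\|\mu_s-\lambda\|+\epsilon/12 .$$
After $O(\log(2M/\epsilon))$ steps the error is at most $\epsilon/3$.

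Repeat the experiments and the reconstruction $O(\log(1/\delta))$ times. With probability at least $1-\delta$, a majority of the estimates have error at most $\epsilon/3$. Output an estimate that lies within $2\epsilon/3$ of a majority. Its error is at most $\epsilon$.

It remains to compute the two eigenvalues in each $G(\mu)$. For complex $w$ with $|w|\le\Delta/(3M)$, the resolvent of $F+wH(\mu)$ exists on the circle of radius $\Delta/2$ about either unperturbed eigenvalue. The single eigenvalue inside is therefore analytic in $w$. By Cauchy's estimate, its Taylor coefficient of order $p\ge1$ is at most $\Delta(3M/\Delta)^p$ in modulus.

Since $3M/\Delta\le\frac12(M+1)^{-1/2}$, it suffices to truncate at an order $p$ with $(M+1)^p=O(M\Delta^2/\eta^2)$. Each Pauli string maps a basis state to a multiple of a basis state. So the Rayleigh–Schrödinger recursion up to order $p$ involves at most $(M+1)^p$ basis states, and it takes $\mathrm{poly}(M,1/\epsilon)$ operations. ∎

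## IV. Eigenstate and eigenvalue perturbations

Theorems 2 and 3 need two further lemmas. The first is an integration by parts of the kind used in Ref. [15].

**Lemma S3.** *Let $H_0,V,V_0$ be Hermitian, with $\|V_0\|\le\|V\|$ and $[H_0,S]=V-V_0$. Then*
$$\|e^{-it(H_0+V)}-e^{-it(H_0+V_0)}\|\le2\|S\|(1+t\|V\|).$$
*If all level spacings of $H_0$ are at least $\gamma$ and $V_0$ is the diagonal part of $V$ in its eigenbasis, one can take $\|S\|\le\sqrt D\|V\|/\gamma$.*

*Proof.* Call the two evolutions $U$ and $U_0$. The time derivative of $U^\dagger(I-S)U_0$ is $iU^\dagger(SV_0-VS)U_0$. Integrating gives the bound. For the last claim, divide the off-diagonal entries of $V$ by the energy differences and bound $\|S\|$ by its Frobenius norm. ∎

The second lemma excludes resonances generically. Reducing such a statement to the non-vanishing of a polynomial is standard; see, for example, Ref. [16]. Let
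$$\mathcal M=\Big\{m\in\mathbb Z^D:\ \sum_xm_x=0,\ \ 0<\sum_x|m_x|\le8\Big\}.$$

**Lemma S4.** *For a connected model, let $E_x(\lambda)$ be the eigenvalues of $H(\lambda)$. Then*
$$\mathcal D(\lambda)=\prod_{m\in\mathcal M}\sum_xm_xE_x(\lambda)$$
*is a nonzero homogeneous polynomial in $\lambda$.*

*Proof.* The product is a symmetric homogeneous polynomial in the eigenvalues, hence a homogeneous polynomial in $\lambda$. To show that it is nonzero, we keep only the terms on a spanning tree.

For any tree of qubits, consider the Hamiltonians on its vertices and edges that lie near $\sum_j2^jZ_j$. Their spectra are simple, so the eigenvalues $E_x$ and eigenprojections $\Pi_x$ are analytic. The following claim shows that no factor of $\mathcal D$ vanishes identically, which proves the lemma.

*Claim.* If $\sum_xm_xE_x$ does not depend on the field at some vertex $j$, then $m$ is constant.

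We use induction on the size of the tree. Deleting $j$ leaves subtrees, possibly none, each containing one neighbor $j_i$ of $j$. Let $H'=\sum_iH_i$ be a sum of Hamiltonians on the subtrees. Let $A$ and $B$ be sums of small fields on the vertices $j_i$. Then
$$H'+|0\rangle\langle0|_j\otimes A+|1\rangle\langle1|_j\otimes B+\tfrac\omega2Z_j+uX_j$$
is a Hamiltonian on the tree. Denote the eigenvectors of $H'+A$ and $H'+B$ by $|y_A\rangle$ and $|w_B\rangle$. By hypothesis, the coefficient of $u^2$ in $\sum_xm_xE_x$ vanishes:
$$\sum_{y,w}\frac{(m_{0y}-m_{1w})\,|\langle y_A|w_B\rangle|^2}{\omega+E_y(H'+A)-E_w(H'+B)}=0 .$$
This holds for $\omega$ in an interval, and hence as an identity of rational functions.

Suppose the poles for $(y,w)$ and $(y',w')$ coincide for all $H',A,B$. Then $E_y(H'+A)-E_{y'}(H'+A)$ does not depend on $A$. The induction hypothesis on each subtree gives $y=y'$, and likewise $w=w'$. By analyticity, the poles are therefore distinct for a dense set of $(H',A,B)$, and there every numerator vanishes. By continuity,
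$$\sum_ym_{0y}\Pi_y(H'+A)=\sum_wm_{1w}\Pi_w(H'+B)\quad\text{for all }H',A,B .$$

Taking $A=B$ gives $m_{0y}=m_{1y}=:m_y$. It follows that $N=\sum_ym_y\Pi_y(H'+A)$ does not depend on $A$. So $N$ commutes with every $H'+A$, and hence with all Pauli operators on each $j_i$.

Fix $i$ and fix the labels of $y$ on the other subtrees. Taking the expectation of $N$ in the corresponding eigenvectors gives $N_i=\sum_{y_i}m_y\Pi_{y_i}(H_i)$. This operator still commutes with the Pauli operators on $j_i$, so its trace against each of them is zero. By the Hellmann–Feynman formula, $\sum_{y_i}m_yE_{y_i}(H_i)$ does not depend on the field at $j_i$. By induction $m_y$ does not depend on $y_i$. This holds for every $i$, so $m$ is constant. ∎

## V. The refinement for generic Hamiltonians

Fix the constants
$$\alpha=108^{-k/2},\qquad b=3^{-k}\alpha^2/4,\qquad \xi=(b/2)^{3/2}/238,$$
and let $\Gamma=12\sqrt D\,M^{3/2}/\xi$. The *experiment at scale $R$* has three steps.

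1. Set $t_0=\alpha/R$. Draw $\beta$ uniformly, and draw $s$ uniformly from $[0,\min(t_0,\sqrt{t_0})]$.
2. Prepare $D^{-1/2}\sum_x|x\rangle$ and evolve it for time $t=t_0+s$ with the field $F_\beta=\Gamma\sum_j2^jZ_j$.
3. Measure every $X_j$, obtaining $y\in\{0,1\}^n$.

Let $\mathsf P_\mu$ be the law of $(\beta,s,y)$ when the coefficients are $\mu$. Write $F_\beta=H(f_\beta)$. Call $\lambda$ *generic* if $\prod_\beta\mathcal D(\lambda+f_\beta)\ne0$. By Lemma S4 this product is a nonzero polynomial.

**Lemma S5.** *Let $\lambda\in\Lambda$ be generic and let $R$ be small enough, depending on $\lambda$. There are distributions $\mathsf Q_v$, defined for $\|v\|\le2R$, such that*

1. $\mathrm{TV}(\mathsf P_{\lambda+v},\mathsf Q_v)\le\xi$;
2. $\mathrm{TV}(\mathsf Q_v,\mathsf Q_0)\le\|v\|/R$;
3. $\mathrm{TV}(\mathsf Q_v,\mathsf Q_0)\ge17\xi$ *whenever* $\|v\|\ge R/2$.

*Proof.* Here $o(1)$ refers to $R\to0$ for a fixed model and fixed $\lambda$, uniformly in $v$. Let $E_x$ and $|\Psi_x\rangle$ be the eigenvalues and eigenvectors of $H(\lambda)+F_\beta$, and let $\theta_x=t_0\langle x|H(v)|x\rangle$. Define $\mathsf Q_v$ by replacing the evolved state with
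$$D^{-1/2}\sum_xe^{-itE_x-i\theta_x}|x\rangle .$$

*Item 1.* The levels of $F_\beta$ are spaced by $4\Gamma$, so (F1) gives $\||\Psi_x\rangle-|x\rangle\|\le M/\Gamma$. We change the evolution operator in three steps.

- By Lemma S3, replacing $H(v)$ by its diagonal part in the basis $|\Psi_x\rangle$ costs $o(1)$.
- Replacing $t\langle\Psi_x|H(v)|\Psi_x\rangle$ by $\theta_x$ costs at most $4M^{3/2}/\Gamma+o(1)$.
- Replacing the basis $|\Psi_x\rangle$ by $|x\rangle$ costs at most $2\sqrt DM/\Gamma$.

The total is at most $\xi/2+o(1)$.

*Item 2.* The mean squared distance between the two states is at most $\mathbb E_{\beta,x}\theta_x^2\le t_0^2\|v\|^2$, and $\alpha\le1$.

*Item 3.* Put $\zeta_x=(-1)^{x\cdot y}e^{-itE_x}$, and define the Hermitian matrix $A_{xx'}=(1-e^{-i(\theta_x-\theta_{x'})})/D$. With $y$ uniform,
$$\mathrm{TV}(\mathsf Q_v,\mathsf Q_0)=\tfrac12\mathbb E_{\beta,s,y}|W|,\qquad W=\sum_{x,x'}A_{xx'}\zeta_x\bar\zeta_{x'} .$$

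Expand $W^2$ and $W^4$. If the unprimed and primed indices of a monomial form different multisets, the monomial oscillates in $s$ at a frequency $\sum_xm_xE_x$ with $m\in\mathcal M$. This frequency is nonzero because $\lambda$ is generic, so the monomial averages to $o(1)$.

In the remaining monomials the primed indices are a permutation of the unprimed ones. Permutations with a fixed point contribute nothing, since $A_{xx}=0$. A cycle of length $p\ge2$ contributes at most $\|A\|_F^p$ to the sum of absolute values. Nine permutations of four objects have no fixed point. Hence
$$\mathbb EW^2=\mathbb E_\beta\|A\|_F^2+o(1),\qquad \mathbb EW^4\le9\,\mathbb E_\beta\|A\|_F^4+o(1).$$
Since $\|A\|_F^2=2-2|\mathbb E_xe^{i\theta_x}|^2\le2$, we have $\mathbb EW^4\le49$ for small $R$.

For independent uniform $x$ and $x'$, the variable $\theta=\theta_{x'}-\theta_x$ equals $t_0\,r\cdot v$ with uniform $B$. Lemma S2 and $R/2\le\|v\|\le2R$ give
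$$2b\le\mathbb E\theta^2\le\tfrac83\alpha^2,\qquad \mathbb E\theta^4\le\tfrac83\mathbb E\theta^2 .$$
Therefore
$$\mathbb E_\beta\|A\|_F^2=\mathbb E(2-2\cos\theta)\ge\mathbb E\theta^2-\tfrac1{12}\mathbb E\theta^4\ge b .$$
For small $R$, Hölder's inequality gives
$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac{(b/2)^{3/2}}7=34\xi .\qquad∎$$

*Proof of Theorem 2.* We may assume $\sqrt n\,\epsilon<1$. Run the protocol of Theorem 1 with error $\sqrt n\,\epsilon$ and failure probability $\delta/2$. In addition, for each $j=1,\dots,\lceil\log_2\sqrt n\rceil$, run $N_j=O(M+j+\log(1/\delta))$ independent experiments at scale $2^j\epsilon$. All these experiments are chosen in advance. Their number satisfies property 2, and their total time is
$$O\big(M\epsilon^{-1}\log(1/\delta)\big)+\sum_j\frac{2\alpha N_j}{2^j\epsilon}=O\big(M\epsilon^{-1}\log(1/\delta)\big).$$

Let $\lambda$ be generic, and choose $\epsilon_0(\lambda)$ so that Lemma S5 applies at all these scales. Allow SPAM error $\xi$, which is below $1/25$. We process the scales from largest to smallest.

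Suppose the data used so far give $\hat\lambda$ with $\|\hat\lambda-\lambda\|\le R=2^j\epsilon$. Take a $\xi R$-net of $\{\mu\in\Lambda:\|\mu-\hat\lambda\|\le R\}$ with at most $(3/\xi)^M$ points. Apply (F5) to the laws $\mathsf P_\mu$ of the net points, using the samples at scale $R$ and failure probability $2^{-j-1}\delta$. These samples are independent of the net.

The true law $\mathsf P$, including SPAM error, is within $2\xi$ of $\mathsf Q_0$. By items 1 and 2, some net point has a law within $4\xi$ of $\mathsf P$. The selected point $\lambda+v$ therefore has a law within $13\xi$ of $\mathsf P$, and so $\mathrm{TV}(\mathsf Q_v,\mathsf Q_0)\le16\xi$. Since $\|v\|\le2R$, item 3 forces $\|v\|<R/2$.

After the scale $j=1$ the error is at most $\epsilon$. The failure probabilities sum to at most $\delta$. ∎

## VI. The total evolution time lower bounds

### A. Information needed for learning

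Both proofs add an independent Gaussian vector $v$ to $M'\ge3$ of the coefficients, with variance $25\epsilon^2/M'$ per coordinate. Let $\Theta$ collect the rest of the prior and the classical randomness of the protocol. Let $Y_i$ be the outcome of experiment $i$.

**Lemma S6.** *If the protocol has error at most $\epsilon$ with probability at least $1/2$ under the prior, then $\sum_iI(v;Y_i\mid\Theta)\ge M'/4$. An experiment of duration $t$ with outcome probabilities $p(y)$ satisfies*
$$I(v;Y\mid\Theta)\le\frac{50\epsilon^2}{M'}\,\mathbb E\sum_{a,y}\Big(\frac{\partial\sqrt{p(y)}}{\partial v_a}\Big)^2\le50\epsilon^2t^2. \tag{S1}$$

*Proof.* A ball of radius $\epsilon$ has volume at most $(2\pi e\epsilon^2/M')^{M'/2}$. It therefore contains $v$ with probability at most $(e/25)^{M'/2}\le e^{-M'}$. Data processing for relative entropy, applied to the success event, gives
$$I(v;Y_1,Y_2,\dots\mid\Theta)\ge M'/2-\ln2\ge M'/4 .$$
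The outcomes are independent given $(v,\Theta)$, so the left side is at most $\sum_iI(v;Y_i\mid\Theta)$.

Given $\Theta$, the information in one outcome is $\sum_y\mathrm{Ent}(p(y))$, where $\mathrm{Ent}(g)=\mathbb E\,g\ln g-\mathbb Eg\ln\mathbb Eg$. The Gaussian logarithmic Sobolev inequality [17] states that $\mathrm{Ent}(g^2)\le2\,\mathrm{Var}(v_a)\,\mathbb E\|\nabla g\|^2$. This gives the first inequality in (S1), as in Refs. [18,19]. For the second, purify the experiment. Then $\sum_y(\partial_a\sqrt{p(y)})^2\le\|\partial_ae^{-it(H+F)}\|^2\le t^2$. ∎

### B. A single product experiment with random phases

We first study an idealized experiment. Let $\ell=\ln(n+1)$ and $\rho=1/(128\ell)$. Put each qubit in a set $\mathcal C$ of *centers* independently with probability $\rho$, and call the other qubits *leaves*. Call $\mathcal C$ *large* if $|\mathcal C|\ge\rho n/2$.

For large $\mathcal C$, let $v$ be the Gaussian vector of Lemma S6 on the $M'=3^k\binom{|\mathcal C|}k$ Pauli strings of weight $k$ inside $\mathcal C$. Otherwise set $v=0$. The idealized evolution multiplies $|x\rangle$ by $e^{-i\varphi(x)}$, where
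$$\varphi(x)=\sum_j\vartheta_jz_j+\sum_{c\in\mathcal C,\ l\notin\mathcal C}\vartheta_{cl}z_cz_l+t\sum_a\omega_av_a\chi_a(x). \tag{S2}$$
Here $\chi_a=\prod_{j\in S_a}z_j$, the numbers $\omega_a\in[-1,1]$ are fixed, and the angles $\vartheta$ are independent and uniform on $[0,2\pi)$.

We use the standard continuity bound for entropy. Two distributions on $2^n$ points at total variation distance $d$ have entropies within $nd+2\sqrt d$. By concavity, changing the outcome laws by $d$ on average changes a conditional mutual information by at most
$$2nd+4\sqrt d. \tag{S3}$$

**Proposition S1.** *Fix a pure product input and a product measurement basis, both independent of $\mathcal C$. For large $n$,*
$$\mathbb E_{\mathcal C}\big[\mathbf 1_{\mathcal C\text{ large}}\,I(v;Y\mid\vartheta)\big]\le\frac1n+O\!\Big(\frac{\epsilon t\,\ell^3}{\sqrt n}\Big).$$

*Proof.* Let qubit $j$ have input $|\psi_j\rangle$ and measurement vectors $|e_{j,y_j}\rangle$. Define
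$$g_j(x_j,y_j)=\langle e_{j,y_j}|x_j\rangle\langle x_j|\psi_j\rangle,\qquad g=\prod_jg_j .$$
The amplitude of outcome $y$ is $\mathcal A(y)=\sum_xg(x,y)e^{-i\varphi(x)}$, and $p(y)=|\mathcal A(y)|^2$.

The function $\pi=|g|^2$ is a probability distribution under which the pairs $(x_j,y_j)$ are independent. Let $\hat x_j(y_j)$ be the most likely value of $x_j$ given $y_j$, and set
$$\kappa_j=\Pr_\pi[x_j\ne\hat x_j]=\sum_{y_j}\min_{x_j}|g_j(x_j,y_j)|^2,\qquad K=\sum_j\kappa_j .$$
The number $K$ measures how many qubits are probed, and it does not depend on $\mathcal C$. The functions $e^{-i\varphi(x)}$, for different $x$, are orthonormal with respect to the angles $\vartheta_j$.

*Case 1: $K\le384\ell^2$.* We bound the information in two ways.

First, let $f=\sum_xa_xe_x$, where $\|a\|=1$ and the $e_x$ are orthonormal functions of modulus one. Riesz–Thorin interpolation gives $\|f\|_{s/(s-1)}\le\|a\|_s$ for $1\le s\le2$, with equality at $s=2$. Differentiating there, as in Ref. [20], gives
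$$\mathbb E|f|^2\ln|f|^2\le-\sum_x|a_x|^2\ln|a_x|^2 .$$
Apply this to $f=\mathcal A(y)/\sqrt{\pi(y)}$, for which $|a_x|^2=\pi(x\mid y)$, and average over $y\sim\pi$. Fano's inequality for each bit, with $h_2$ the binary entropy, then gives
$$I(v;Y\mid\vartheta)\le\mathbb E\sum_yp(y)\ln\frac{p(y)}{\pi(y)}\le\sum_jh_2(\kappa_j)\le nh_2(K/n)=O(\ell^3).$$

Second, adding an imaginary multiple of $\mathcal A(y)$ to $\partial_a\mathcal A(y)$ does not affect the derivative of the modulus. Hence
$$\big|\partial_a\sqrt{p(y)}\big|\le t\,\Big|\sum_xg(x,y)e^{-i\varphi(x)}\big(\chi_a(x)-\chi_a(\hat x(y))\big)\Big| .$$
By orthonormality, $\mathbb E\sum_y(\partial_a\sqrt{p(y)})^2\le4t^2\sum_{j\in S_a}\kappa_j$. Each center lies in $kM'/|\mathcal C|$ of the supports. For large $\mathcal C$, the first inequality in (S1) therefore gives
$$I(v;Y\mid\vartheta)\le\frac{200k\epsilon^2t^2K}{|\mathcal C|}=O\!\Big(\frac{\epsilon^2t^2\ell^3}n\Big).$$
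The geometric mean of the two bounds is $O(\epsilon t\ell^3/\sqrt n)$.

*Case 2: $K>384\ell^2$.* We show that $p$ is close to a distribution that does not depend on $v$. From now on $x$ denotes a configuration of the centers only. Summing over the leaves gives $\mathcal A(y)=\sum_x\mathcal A_x(y)$, with
$$|\mathcal A_x(y)|=\prod_{c\in\mathcal C}|g_c(x_c,y_c)|\prod_{l\notin\mathcal C}L_l\big(y_l,\theta_l(x)\big),$$
where
$$L_l(y_l,\theta)=|g_l(0,y_l)+e^{2i\theta}g_l(1,y_l)|,\qquad \theta_l(x)=\vartheta_l+\sum_c\vartheta_{cl}z_c .$$
We have $\sum_{y_l}L_l(y_l,\theta)^2=1$ for every $\theta$. So $\bar p(y)=\sum_x|\mathcal A_x(y)|^2$ is a distribution, and it does not depend on $v$.

Let $L=|a_0+a_1e^{i\theta}|$ with $|a_0|\ge|a_1|$ and $\theta$ uniform. Since $L\le2|a_0|$,
$$2|a_0a_1|^2=\mathrm{Var}(L^2)\le16|a_0|^2\,\mathrm{Var}(L),$$
and so $\mathrm{Var}(L)\ge|a_1|^2/8$.

For $x\ne x'$ the integer vectors $(1,z)$ and $(1,z')$ are linearly independent. Hence $\theta_l(x)$ and $\theta_l(x')$ are independent uniform angles, and
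$$\mathbb E\sum_{y_l}L_l\big(y_l,\theta_l(x)\big)L_l\big(y_l,\theta_l(x')\big)=1-\sum_{y_l}\mathrm{Var}\,L_l(y_l,\cdot)\le1-\frac{\kappa_l}8. \tag{S4}$$
Different leaves involve independent angles.

Given $y$, call $x$ *near* if it differs from $\hat x(y)$ on at most $d_0=K/(32\ell)$ centers, and *far* otherwise. At most $(n+1)^{d_0}=e^{K/32}$ configurations are near. Split $\mathcal A=\mathcal A_{\rm near}+\mathcal A_{\rm far}$ accordingly.

Let $b_{\mathcal C}$ be the $\pi$-probability that $x$ is far. When $\mathcal C$ is also random, the number of differing centers is a sum of independent Bernoulli variables with means $\rho\kappa_j$. The exponential Markov inequality gives
$$\mathbb E_{\mathcal C}\,b_{\mathcal C}\le e^{2\rho K-d_0}=e^{-K/(64\ell)} .$$

Now fix $\mathcal C$ and $v$. Three terms contribute to $\mathbb E_\vartheta\|p-\bar p\|_1$.

- Averaging over the center angles $\vartheta_c$ gives $\mathbb E\|\mathcal A_{\rm far}\|^2=b_{\mathcal C}$. So replacing $|\mathcal A|^2$ by $|\mathcal A_{\rm near}|^2$ costs at most $2\sqrt{b_{\mathcal C}}+b_{\mathcal C}$.
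- Removing the far terms from $\bar p$ costs $b_{\mathcal C}$.
- The cross terms in $|\mathcal A_{\rm near}|^2$ cost at most $e^{K/32}\prod_{l\notin\mathcal C}(1-\kappa_l/8)$. This follows from (S4) and the Cauchy–Schwarz inequality over the near configurations.

The last product has mean $\prod_j(1-(1-\rho)\kappa_j/8)\le e^{-K/16}$ over $\mathcal C$. Altogether,
$$\mathbb E\|p-\bar p\|_1\le4e^{-K/(128\ell)}+e^{-K/32}\le5n^{-3}.$$
By (S3) the averaged information is $O(n^{-3/2})$, which is at most $1/n$ for large $n$. ∎

### C. Proof of Theorem 3(a)

We may assume $T\le n^{k+1}/\epsilon$. Mixed product inputs are mixtures of pure ones, so we may also assume that the inputs are pure.

Draw $\mathcal C$ and $v$ as above, and let $\lambda=h+u+v$, where the other two parts are as follows.

- The vector $h$ is uniform on $[-\frac12,\frac12]^{3n}$ and is supported on the single-qubit terms.
- The vector $u$ has independent centered Gaussian entries of standard deviation $\tau=\epsilon^{4/5}$. It is supported on the single-qubit terms and on the two-qubit terms joining a center to a leaf.

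For each large $\mathcal C$ we have $\lambda\in\Lambda$ with probability at least $0.9$. So the protocol succeeds with probability at least $1/2$, and Lemma S6 applies. The set $\mathcal C$ is large with probability at least $1/2$. Therefore
$$\sum_i\mathbb E_{\mathcal C}\big[\mathbf 1_{\mathcal C\text{ large}}\,I(v;Y_i\mid\Theta)\big]=\Omega\big((n/\ell)^k\big). \tag{S5}$$

It suffices to show that an experiment of duration $t$ contributes $O(\epsilon t\ell^3/\sqrt n)$ to this sum. For $t\le1/(\epsilon\sqrt n)$ this follows from (S1). Assume from now on that $t$ is larger.

In suitable local bases, $H(h)+F=\sum_jb_jZ_j$ with $b_j=\|\vec h_j+\vec f_j\|$. These bases do not depend on $\mathcal C$. The $b_j$ are independent. Each has density at most 6, because the part of any sphere inside a unit cube has area at most 6. So, except with probability $n^{O(1)}\epsilon^{1/4}$, every signed sum of the $b_j$ over a nonempty set of at most $k$ qubits has modulus at least $\epsilon^{1/4}$.

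Expand each Pauli string in $V=H(u+v)$ into at most $3^k$ products of the local operators $Z$, $|0\rangle\langle1|$ and $|1\rangle\langle0|$. Each off-diagonal product is an eigenoperator of $[H(h)+F,\cdot\,]$, with eigenvalue twice such a signed sum. Dividing by these eigenvalues gives an operator $S$ as in Lemma S3, with $\|S\|\le3^k\|u+v\|_1\epsilon^{-1/4}$. Hence replacing $V$ by its diagonal part changes the outcome law, on average, by at most
$$n^{O(1)}\big(\epsilon^{1/4}+(\tau+t\tau^2)\epsilon^{-1/4}\big)=n^{O(1)}\epsilon^{1/4}.$$

The diagonal evolution has the form (S2). The coefficient of $Z_j$ or $Z_cZ_l$ in $H(u)$ is the projection of a separate block of $u$ onto a unit vector. Given $h$ and $\mathcal C$, the angles $\vartheta$ are therefore independent Gaussians with standard deviation $t\tau\ge\epsilon^{-1/5}/\sqrt n$. Modulo $2\pi$, each is within $O(1/(t\tau))$ of uniform in total variation. The conditional information depends on $u$ only through these angles and is at most $n$. So making the angles uniform changes it by at most $n^{O(1)}\epsilon^{1/5}$.

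By (S3), the two replacements together change the information by at most $1/n$ when $\epsilon\le n^{-C_k}$ and $C_k$ is large enough. Apply Proposition S1 for each $h$. The contribution of the experiment is at most $2/n+O(\epsilon t\ell^3/\sqrt n)$, and $1/n\le\epsilon t/\sqrt n$.

Summing over the experiments and comparing with (S5) gives $\epsilon T\ell^3/\sqrt n=\Omega((n/\ell)^k)$. ∎

### D. Proof of Theorem 3(b)

Here the model and $\mathcal S$ are fixed, constants may depend on them, and $\epsilon\to0$. All $o(1)$ terms are uniform over the experiments. Suppose that $T<M/(40\epsilon)$ along a sequence of values of $\epsilon$ tending to zero.

Let $\lambda=\lambda_0+u+v$. Here $\lambda_0$ is uniform on $\mathcal S$, the vector $u$ is Gaussian with standard deviation $\tau=\epsilon^{4/5}$ in each coordinate, and $v$ is as in Lemma S6 with $M'=M$. The law of $\lambda$ tends in total variation to that of $\lambda_0$. By Fatou's lemma, the success probability eventually exceeds $1/2$.

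We claim that every experiment with $1/(5\epsilon)\le t\le T$ satisfies $I(v;Y\mid\Theta)\le2$. This is a random-phase analogue of the bound on the accessible information of Haar-random states [21]. Together with (S1), the claim bounds the information in every experiment by $10\epsilon t$. Lemma S6 then gives $10\epsilon T\ge M/4$, a contradiction.

To prove the claim, purify the input and refine the measurement to rank one. This can only increase the information. Under an evolution $U$, outcome $y$ then has probability $p_U(y)=|\mathrm{tr}(A_yU)|^2$ for some matrix $A_y$. Averaging over Haar-random $U$ shows that $q_1(y)=\|A_y\|_F^2/D$ is a distribution. Moreover,
$$p_U(y)\le\|A_y\|_1^2\le D^2q_1(y). \tag{S6}$$

Write $w=u+v$, and let $p_w$ be the outcome law. Since $I(v;Y\mid\lambda_0,u)\le I(w;Y\mid\lambda_0)$, it suffices to bound the latter. For fixed $\lambda_0$ and any distribution $q$, Jensen's inequality gives
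$$I(w;Y)\le\ln\sum_y\frac{\mathbb E\,p_w(y)^2}{q(y)}. \tag{S7}$$

Write $F=H(f)$, and call $\lambda_0$ *good* if $|\mathcal D(\lambda_0+f)|\ge1/\ln(1/\epsilon)$. By Lemma S4 there is a unit vector $e$ with $\mathcal D(e)\ne0$. On every line parallel to $e$, the polynomial $\mathcal D$ has full degree and leading coefficient $\mathcal D(e)$. Every bad point on such a line is therefore within $o(1)$ of one of its complex roots. Hence $\lambda_0$ is bad with probability $o(1)$, uniformly in $f$. By (S6) and (S7) the information never exceeds $2\ln D$, so bad points contribute $o(1)$.

Now let $\lambda_0$ be good, and let $E_x$ and $|\Psi_x\rangle$ be the eigenvalues and eigenvectors of $H(\lambda_0+f)$. Each factor of $\mathcal D$ has modulus at most $\epsilon^{-o(1)}$, so each also has modulus at least $\epsilon^{o(1)}$. The factors include the level spacings. For $m\in\mathcal M$ define
$$(g_m)_a=\sum_xm_x\langle\Psi_x|P_a|\Psi_x\rangle .$$
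Then $g_m\cdot(\lambda_0+f)=\sum_xm_xE_x$, and so $\|g_m\|\ge\epsilon^{o(1)}$.

Since $t\tau^2=O(\epsilon^{3/5})$, Lemma S3 lets us replace $H(w)$ by its diagonal part at an expected cost of $o(1)$ in operator norm. By (S6), this changes $\mathbb E\,p_w(y)^2$ by $o(1)\,q_1(y)^2$. The amplitude of $y$ becomes
$$\sum_xc_x(y)\,e^{-it(E_x+\langle\Psi_x|H(w)|\Psi_x\rangle)},\qquad c_x(y)=\langle\Psi_x|A_y|\Psi_x\rangle .$$
The function $q_0(y)=\sum_x|c_x(y)|^2$ is a distribution, since it is the average of $p_U$ over diagonal unitaries.

Expand the fourth power of the modulus of this amplitude. The terms whose phases cancel identically sum to at most $2q_0(y)^2$. Every other term carries a factor
$$|\mathbb E\,e^{-it\,g_m\cdot w}|\le e^{-t^2\tau^2\|g_m\|^2/2}=o(1)$$
for some $m\in\mathcal M$, because $t\tau\ge\epsilon^{-1/5}/5$. Using $\sum_x|c_x(y)|\le\|A_y\|_1$ and (S6), we obtain
$$\mathbb E\,p_w(y)^2\le2q_0(y)^2+o(1)\,q_1(y)^2 .$$
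Taking $q=(q_0+q_1)/2$ in (S7) gives $I(w;Y)\le\ln4+o(1)$. Averaging over $\lambda_0$ proves the claim for small $\epsilon$, and with it the theorem. ∎
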